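\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Critical Echo State Networks in Finite Precision:\\
the Annihilation Time under Weak Random Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mayer proved that a $\tanh$ network forgets its initial state even if the largest singular value of its recurrent connectivity is one. He also observed that, in a computer, random input annihilates the difference between two copies of a critical neuron within about as many steps as the state has bits. This paper determines how far such behavior extends to several neurons. The network has $k\ge2$ $\tanh$ neurons, coupled by almost any rotation, and its state is rounded once per step to multiples of $\delta=2^{-B}$. The input is i.i.d.\ uniform, and may be scalar. Its amplitude $\sigma$ is a fixed, sufficiently small positive power of $\delta$, and $B\to\infty$. Without rounding, the network forgets in $\sigma^{-1+o(1)}$ steps for every $k$. With rounding, its trajectories need $\sigma^{-k/2+o(1)}$ steps to merge. Thus the two exponents agree for two neurons and differ from three neurons on. With $k$ input channels the time can be $2^{(1/4+o(1))kB}$, which is exponential in the total number of bits. Between the two time scales, the number of distinguishable initial states at time $t$ follows the power law $\sigma^{-k/2+o(1)}/t$.
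\end{abstract}

\section*{Notations in formulas}
\begin{tabular}{ll}
$k$, $W$, $w^{in}$ & number of neurons, recurrent matrix, input matrix\\
$B$, $\delta=2^{-B}$ & number of fractional bits, spacing of the grid\\
$\sigma=\delta^{1/\nu}$ & amplitude of the input\\
$x_t$, $y_t$ & two trajectories with the same input\\
$d_t=(y_t-x_t)/\delta$ & their difference in units of the last bit\\
$\tau$ & annihilation time, the first $t$ with $d_t=0$\\
$N_t$ & number of distinct states that are left at time $t$\\
$|\cdot|$, $e_i$, $\{a\}$ & Euclidean norm, unit vectors, fractional part\\
$\E_t$ & expectation given everything up to time $t$\\
$c$, $C$ & positive constants, independent of $B$, that may change from line to line
\end{tabular}

\section{Introduction}

An echo state network (ESN) is useful only if its state eventually depends on the input alone. For $\tanh$ neurons, Jaeger \cite{jaeger} proved this when the largest singular value of $W$ is below one. Mayer \cite{mayer} extended the proof to the critical value one, where forgetting can slow down to a power law \cite{mayer15}.

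Sect.~3.3 of \cite{mayer} also considers what a computer does. A single critical neuron is simulated with 64 bit numbers and i.i.d.\ input. The difference between two copies becomes exactly zero within 64 iterations, and this is explained by the word length. Normal matrices are then proposed as the way from one neuron to many. Together, these suggest an improvement of the theorem: a rounded critical network should annihilate a difference about as soon as the exact network has pushed it below the last bit.

The present paper finds the limit of this improvement for generic rotations $W$ and weak random input, that is, close to the critical input sequence $u\equiv0$. If the input has amplitude $\sigma$, the exact network forgets on the time scale $1/\sigma$. The rounded network annihilates differences on the time scale $\sigma^{-k/2}$. Upper and lower bounds are proved with the same exponent. At the level of exponents, the improvement therefore holds for two neurons and fails for three or more. The reason is that rounding errors make the difference perform a random walk in $\Z^k$. As in P\'olya's theorem, the walk has difficulty finding the origin from dimension three on.

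Several neighboring results are known. Rounding causes dead bands and limit cycles in digital filters \cite{claasen}, and it can make noisy chaotic trajectories coalesce \cite{longa}. Quantized reservoirs have been studied by mean field methods and experiments \cite{buesing,kleyko}, and quantized orthogonal weights in \cite{foucault}. The closest mathematical work concerns rounded linear maps without input. Vladimirov \cite{vladimirov} proved that their rounding errors are independent and uniform in the sense of density over the starting points, and derived a central limit theorem. Guih\'eneuf \cite{guiheneuf} proved that the image of the lattice under a generic sequence of rounded isometries has density tending to zero. Statements about most starting points do not decide when one given trajectory hits one given site. The main technical step here is a diffusion estimate that holds from \emph{every} distant starting point. I know of no earlier determination of the annihilation time.

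Sect.~\ref{sec:mot} defines the model and explains the exponent informally. Sect.~\ref{sec:grid} relates the rounded network to a Markov chain. Sect.~\ref{sec:limit} shows how far contraction alone reduces a difference. The theorem and its proof are in sect.~\ref{sec:proof}. The statements of sect.~\ref{sec:grid} are proved in the appendix.

\section{Motivation}\label{sec:mot}

Let $k\ge2$ and $W\in SO(k)$. Then $W$ is normal and all its singular values are one, so it satisfies the boundary condition of \cite{mayer}. Put $[a]_\delta=\delta\lfloor a/\delta+1/2\rfloor$. Scalar functions act on vectors entry by entry. The {\bf rounded network} is
\begin{equation}\label{net}
z_t=Wx_{t-1}+\sigma w^{in}u_t,\qquad x_t=[\tanh z_t]_\delta ,
\end{equation}
with states in the grid $\delta\Z^k\cap[-1,1]^k$. The {\bf exact network} has $x_t=\tanh z_t$ instead. The inputs $u_t$ are i.i.d., of one of two types:
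\begin{itemize}
\item {\sf I1} (one channel): $u_t$ is uniform on $[-1,1]$, and the entries of $w^{in}\in\R^k$ have distinct nonzero absolute values.
\item {\sf I2} ($k$ channels): $u_t$ is uniform on $[-1,1]^k$, and $w^{in}$ is the identity matrix.
\end{itemize}
Throughout, $k$, $W$, $w^{in}$ and $\nu\ge2$ are fixed, $\sigma=\delta^{1/\nu}$, and $B\to\infty$.

Rounding can destroy uniform state contraction outright. For one neuron with weight one and zero input, every grid point with $|x|^3<3\delta/2$ is a fixed point. So the appropriate question concerns typical input.

\head{Definition.} The {\bf annihilation time} $\tau$ of two trajectories of eq.~\ref{net} with the same input is the first time at which they coincide. If the network is started from every grid state, with one common input, then $N_t$ denotes the number of distinct states at time $t$.

\medskip
The following heuristic is not used in the proof. The input adds about $\sigma^2$ to $|x_t|^2$ per step, and $\tanh$ removes about $|x_t|^4$. Hence $|x_t|^2\approx\sigma$, and differences contract at the rate $\sigma$. Rounding adds a variance of order one to $d_t$ in each step. The two effects balance at $|d_t|\approx\sigma^{-1/2}$. A ball of this radius has about $\sigma^{-k/2}$ sites, and the difference disappears only when it lands on the central one.

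\section{Critical reservoirs with regard to the rounding grid}\label{sec:grid}

\subsection{Generic recurrent connectivity}

\head{Definition.} A matrix $W\in SO(k)$ is called {\bf generic} if the following hold for some $c>0$.
\begin{itemize}
\item {\sf W1} $\sum_{j=0}^nW^jm_j\ne0$ whenever $m_0,\dots,m_n\in\Z^k$ are not all zero.
\item {\sf W2} If $2\pi\alpha_1,\dots,2\pi\alpha_{\lfloor k/2\rfloor}$ are the rotation angles of $W$, then $1,\alpha_1,\alpha_2,\dots$ are rationally independent, and $\dist(q\alpha_j,\Z)\ge cq^{-2}$ for all $j$ and all integers $q\ge1$.
\item {\sf W3} No entry of $W$ is an integer, and the vectors $W^je_1$ span $\R^k$.
\item {\sf W4} $\dist(h,\ker(W-I))\ge c|h|^{-3/5}$ for all nonzero $h\in\Z^k$.
\end{itemize}

\head{Lemma 1.} {\em Haar-almost every $W\in SO(k)$ is generic. For generic $W$ there is a $J$ such that
\begin{equation}\label{obs}
\sum_{j=1}^J(W^jx)_1^2\,(W^jd)_1^2\ge c\,|x|^2|d|^2\qquad\text{for all }x,d\in\R^k.
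\end{equation}}
The proof is in app.~\ref{appA}. From now on $W$ is generic.

\subsection{The input as a dither}

Put $U_t=\{\tanh(z_t)/\delta+1/2\}\in[0,1)^k$, and let $z_t'$, $U_t'$ be the same quantities for $y_t$. Eq.~\ref{net} gives the identities
\begin{equation}\label{diff}
d_t=\lfloor m_t+U_t\rfloor=m_t+U_t-U_t',\qquad m_t=D_tWd_{t-1},
\end{equation}
where $D_t$ is the diagonal matrix of the difference quotients of $\tanh$ between $z_t$ and $z_t'$. Since $1-\tanh'=\tanh^2$ and the arguments are bounded,
\begin{equation}\label{slope}
c\,z_{t,i}^2\le1-(D_t)_{ii}\le|z_t|^2+|z_t'|^2 .
\end{equation}
The rounding rule is deterministic. Still, even a scalar input makes all $k$ entries of $U_t$ nearly independent and uniform.

\head{Lemma 2.} {\em There is a $\nu_0\ge2$, depending only on $w^{in}$, such that for $\nu\ge\nu_0$ the following holds. Given the past, the probability that $U_t$ lies in any axis-parallel box in $[0,1)^k$ differs from the volume of the box by at most $C\sigma$. For input {\sf I2} one can take $\nu_0=2$.}

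\medskip
The proof is in app.~\ref{appA}. From now on $\nu\ge\nu_0$. In particular, $|\E_{t-1}(U_t-U_t')|\le C\sigma$.

\subsection{The rounding chain}

If $D_t=I$ and the $U_t$ are independent and exactly uniform, eq.~\ref{diff} becomes the {\bf rounding chain} on $\Z^k$, with transition probabilities
\begin{equation}\label{kernel}
P(d,d')=\prod_{i=1}^k\bigl(1-|d_i'-(Wd)_i|\bigr)_+ .
\end{equation}
Given the past, its increment $\xi_t=d_t-Wd_{t-1}$ has mean zero and covariance $\diag v(Wd_{t-1})$, where $v(a)=\{a\}(1-\{a\})$. The average of $v$ is $1/6$. However, there are sites from which the variance stays arbitrarily small for arbitrarily many steps.

\head{Definition.} A {\bf $\beta$-chain} is an adapted process in $\Z^k$ with $|\xi_t|\le\sqrt k+1$, such that the law of $d_t$ given the past is within total variation distance $\beta$ of $P(d_{t-1},\cdot)$.

\medskip
For $R=|d_0|$ large we use the parameters
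\begin{equation}\label{param}
\beta=R^{-9/10},\qquad T=\lceil R^{7/4}\rceil .
\end{equation}
The displacement in the rotating frame is
\[
Y_t=W^{-t}d_t-d_0=\sum_{s=1}^tW^{-s}\xi_s .
\]
It is a martingale with bounded steps plus a term of size $O(\beta t)$. Since $\beta\sqrt T\to0$, Azuma's inequality gives
\begin{equation}\label{displ}
\E|Y_t|^p\le C_p\,t^{p/2}\quad(t\le3T),\qquad
\Prob\Bigl(\max_{t\le T}|Y_t|>R/2\Bigr)\le Ce^{-cR^{1/4}} .
\end{equation}

\head{Proposition 3.} {\em Uniformly over all $\beta$-chains with $|d_0|=R$ and the parameters of eq.~\ref{param},
\[
\frac1T\sum_{t=1}^TW^{-t}\,\E[\xi_t\xi_t^\top]\,W^t\longrightarrow\frac16I\qquad\text{as }R\to\infty .
\]}
The proof is in apps.~\ref{appB} and \ref{appC}.

\section{Limit of weak contraction in finite precision}\label{sec:limit}

Fix $0<\eta\le1/320$ and put
\[
L=\lceil\sigma^{-1-5\eta}\rceil,\quad t_1=(B+1)L,\quad H=\sigma^{-k},\quad
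R_+=\sigma^{-1/2-4\eta},\quad R_-=\sigma^{-1/2+2\eta}.
\]
Constants may depend on $\eta$. An event holds {\bf overwhelmingly} if it fails with probability $O(\sigma^A)$ for every $A$, uniformly in the initial states and times involved. There are only polynomially many (in $1/\sigma$) grid states and times up to $H$. So such statements hold for all of them simultaneously.

\head{Lemma 4.} {\em For the rounded network, overwhelmingly:
\begin{itemize}
\item[(i)] $|x_t|\le\sigma^{1/2-\eta}$ for $L\le t\le H$, and also for $0\le t\le L$ if $|x_0|\le\sigma^{1/2}$;
\item[(ii)] $\sum_{s\le t<s+L}|x_t|^2\ge c\sigma^{-3\eta}$ for $L\le s\le H-L$;
\item[(iii)] $|d_t|\le2R_+$ for $t_1\le t\le H$.
\end{itemize}
For the exact network, (i), (ii) and $|y_{t_1}-x_{t_1}|\le\delta^2$ hold overwhelmingly.}

\head{Proof:} Write $x_t=\tanh(Wx_{t-1})+\zeta_t$. Since $\delta\le\sigma^2$,
\[
\zeta_t=\sigma\diag(\tanh'(Wx_{t-1}))\,w^{in}u_t+O(\sigma^2).
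\]
Thus $|\zeta_t|\le C\sigma$, $|\E_{t-1}\zeta_t|\le C\sigma^2$ and $\E_{t-1}|\zeta_t|^2\ge c\sigma^2$. With $r=|x_{t-1}|$ one also has
\[
r^2-Cr^4\le|\tanh(Wx_{t-1})|^2\le r^2-cr^4 .
\]

(i) For an integer $p\ge1$, Taylor's formula and then Young's inequality give
\[
\E_{t-1}|x_t|^{2p}\le r^{2p}-cr^{2p+2}+C_p\sigma^2(r+\sigma)^{2p-2}\le(1-\sigma)r^{2p}+C_p'\sigma^{p+1}.
\]
Hence $\E|x_t|^{2p}\le(1-\sigma)^t|x_0|^{2p}+C_p'\sigma^p$. Apply Markov's inequality with $p$ arbitrarily large.

(ii) If $r\le\sigma^{1/2-\eta}$, the increment of $|x_t|^2$ has size $O(\sigma^{3/2-\eta})$ and conditional mean at least $c\sigma^2-Cr^4$. By Azuma's inequality, the martingale part of $L$ such increments is overwhelmingly $O(\sigma^{1-4.5\eta})$. By (i), their total is at most $\sigma^{1-2\eta}$. Both are $o(\sigma^2L)$, so $\sum|x_t|^4\ge c\sigma^2L$. Dividing by the bound $\sigma^{1-2\eta}$ for $|x_t|^2$ gives (ii).

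(iii) Let $\lambda_t=|d_{t-1}|-|m_t|\ge0$. By eq.~\ref{slope},
\[
\lambda_t\ge c\,z_{t,1}^2\,(Wd_{t-1})_1^2/|d_{t-1}| .
\]
Assume (i) for both trajectories, and let $|d_t|\ge R_+$. For $1\le j\le J$ we have $z_{t+j}=W^jx_t+O(\sigma)$ and $Wd_{t+j-1}=W^jd_t+o(|d_t|)$. So eq.~\ref{obs} yields
\begin{equation}\label{loss}
\sum_{j=1}^J\lambda_{t+j}\ge c\,(|x_t|^2-C\sigma^2)\,|d_t| .
\end{equation}
If $|d_{t-1}|\ge R_+$, expanding the norm in eq.~\ref{diff} gives
\[
|d_t|\le|d_{t-1}|-\lambda_t+\Bigl\langle\frac{Wd_{t-1}}{|d_{t-1}|},U_t-U_t'\Bigr\rangle+C\sigma^{1-2\eta}+\frac C{R_+}.
\]
By Lemma 2 and Azuma's inequality, the last three terms overwhelmingly add up to $O(\sigma^{-1/2-3\eta})$ over any interval of at most $L$ steps. Consequently, if $|d_t|\ge R_+$ throughout $[s,s']\subset[L,H]$ and $s'-s\le L$, then
\begin{equation}\label{window}
|d_{s'}|\le|d_s|-\sum_{s<t\le s'}\lambda_t+R_+/2 .
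\end{equation}
Let $s'=s+L$, and let $\mu\ge R_+$ be the minimum of $|d_t|$ on this window. By (ii) and eq.~\ref{loss}, the sum in eq.~\ref{window} is at least $c\mu\sigma^{-3\eta}$. So $\mu\le C\sigma^{3\eta}|d_s|$. Applying eq.~\ref{window} from the time of the minimum, we get
\[
|d_{s+L}|\le2\mu\le|d_s|/4 .
\]
As $|d_L|\le2^B$, the difference falls below $R_+$ by time $t_1$. A later excursion above $R_+$ starts below $R_++\sqrt k$. It therefore cannot fill a window, and by eq.~\ref{window} it stays below $2R_+$.

In the exact network the term $U_t-U_t'$ is absent and no threshold $R_+$ is needed. Each of the $B$ windows between $L$ and $t_1$ then divides the distance by at least four. QED.

\section{Annihilation time of a critical ESN}\label{sec:proof}

\head{Theorem:} {\em Let $k\ge2$, let $W\in SO(k)$ be generic, and let the input be of type {\sf I1} or {\sf I2}. Fix $\nu\ge\nu_0$ and $\epsilon>0$, and let $\sigma=\delta^{1/\nu}$. Each of the following holds with probability tending to one as $B\to\infty$, uniformly in the given states and times.
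\begin{itemize}
\item[(a)] Two given trajectories of the exact network, started in $[-1,1]^k$, are within $\delta^2$ of each other from time $\sigma^{-1-\epsilon}$ on. If $|x_0|,|y_0|\le\sigma^{1/2}$, they keep at least half of their distance up to time $\sigma^{-1+\epsilon}$.
\item[(b)] All trajectories of the rounded network are within $\delta\sigma^{-1/2-\epsilon}$ of each other from time $\sigma^{-1-\epsilon}$ on. They all coincide from time $\sigma^{-k/2-\epsilon}$ on.
\item[(c)] For two given grid states with $|x_0|,|y_0|\le\sigma^{1/2}$ and $|x_0-y_0|\ge\delta\sigma^{-1/2}$,
\[
\sigma^{-k/2+\epsilon}\le\tau\le\sigma^{-k/2-\epsilon}.
\]
\item[(d)] For a given time $t$ with $\sigma^{-1-\epsilon}\le t\le\sigma^{-k/2}$ (which requires $k\ge3$),
\[
\sigma^{-k/2+\epsilon}/t\le N_t\le\sigma^{-k/2-\epsilon}/t .
\]
\end{itemize}}

Part (c) includes the protocol of \cite{mayer}, in which two identical copies receive different inputs at one step. If the copies start at rest and the two input values are fixed, the resulting states have norm $O(\sigma)$ and distance of order $\sigma$. For input {\sf I2} and $\nu=2$, the exact network forgets in $2^{(1/2+o(1))B}$ steps, whereas $\tau=2^{(1/4+o(1))kB}$.

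\head{Summary of the proof:} By Proposition 3, $|d_t|$ behaves like the norm of a Brownian motion in $\R^k$ with an additional inward drift. Below $R_-$ the drift is negligible, and by Lemma 4 the difference does not return above $2R_+$. Following Lamperti \cite{lamperti}, we use the test functions $|d|^{-a}$. An exponent just below $k-2$ gives the lower bound, and one just above $k-2$ gives the upper bound. Part (d) follows by pairing nearby trajectories, as Bramson and Griffeath \cite{bg} did for coalescing random walks.

\head{Proof:} We may assume $\epsilon\le1/20$. Take $\eta=\epsilon/(8k)$, and put $\varrho=C\sigma^{1-2\eta}$ with $C$ large.

The first claim of (a) follows from Lemma 4, because distances never increase in the exact network. The second follows from Lemma 4(i) and eq.~\ref{slope}, which show that each step keeps a fraction $1-\varrho$ of the distance.

\head{Step 1: One time step.} Whenever we follow a pair of rounded trajectories, we use the following convention. As soon as one of the states has norm above $\sigma^{1/2-\eta}$, we continue $d_t$ as a rounding chain. By Lemma 4(i), this overwhelmingly changes nothing up to time $H$, provided that we start at a time $\ge L$, or at time $0$ with states as in (c).

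With $r=|d_{t-1}|$, we then have
\begin{equation}\label{regular}
|\xi_t|\le\sqrt k+\varrho r,\qquad -\varrho r^2\le\E_{t-1}\langle Wd_{t-1},\xi_t\rangle\le\varrho r ,
\end{equation}
by eqs.~\ref{diff} and \ref{slope} and Lemma 2. Moreover, the conditional law of $d_t$ is within total variation distance $\varrho r$ of $P(d_{t-1},\cdot)$. This is trivial for $r=0$. For $r\ge1$, the vector $d_t$ differs from $\lfloor Wd_{t-1}+U_t\rfloor$ only if some $U_{t,i}$ is within $C\sigma^{1-2\eta}r$ of $-(Wd_{t-1})_i$ modulo one. This event and the $2^k$ possible values of the floor are described by boxes, so Lemma 2 applies.

\head{Step 2: One block.} Consider a stopping time $s$ at which $R=|d_s|$ is large and at most $\sigma^{-0.52}$. This range includes $2R_+$. A \emph{block} consists of the next $T=\lceil R^{7/4}\rceil$ steps. In this step, $o(\cdot)$ refers to $R\to\infty$, uniformly for small $\sigma$.

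Let $\tilde d$ follow $d$ until its norm exceeds $2R$, and then continue as a rounding chain. Since $2\varrho R\le R^{-9/10}$, it is a $\beta$-chain with the parameters of eq.~\ref{param}. By eq.~\ref{displ}, outside an event of probability $Ce^{-cR^{1/4}}$ it agrees with $d$ during the block, and its norm stays in $[R/2,3R/2]$.

Put $Z=|\tilde d_{s+T}|^2-R^2$. Summing the increments $|\xi_t|^2+2\langle W\tilde d_{t-1},\xi_t\rangle$ and using Proposition 3 and eq.~\ref{regular}, we get
\begin{equation}\label{meanZ}
\E_sZ=\Bigl(\frac k6-\vartheta+o(1)\Bigr)T\qquad\text{for some }0\le\vartheta\le8\varrho R^2 .
\end{equation}
Also $Z=2\langle d_s,Y\rangle+|Y|^2$, where $Y$ is the displacement over the block. Its drift is $O(\beta T)=o(\sqrt T)$, so Proposition 3 gives $\E_sYY^\top=(I/6+o(1))T$. With eq.~\ref{displ},
\[
\E_sZ^2=\Bigl(\frac23+o(1)\Bigr)R^2T,\qquad\E_s|Z|^3\le CR^3T^{3/2}.
\]
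Now let $F(d)=\phi(|d|^2)$, where $0\le\phi\le1$ and $|\phi^{(j)}(q)|\le Cq^{-a/2-j}$ for $q>1$ and $j=1,2,3$. Taylor's formula gives
\begin{equation}\label{block}
\E_sF(d_{s+T})-F(d_s)=T\Bigl[\phi'(R^2)\Bigl(\frac k6-\vartheta\Bigr)+\frac{R^2}3\phi''(R^2)+o(R^{-a-2})\Bigr].
\end{equation}
The exceptional event contributes at most a power of $R$ times $e^{-cR^{1/4}}$, which is absorbed in the error term. Where $F(d)=|d|^{-a}$ with $a>0$, the right side is
\begin{equation}\label{power}
\frac a{12}\,TR^{-a-2}\,\bigl(a+2-k+6\vartheta+o(1)\bigr).
\end{equation}
Below, $R_0$ is a sufficiently large constant, independent of $B$.

\head{Step 3: Lower bound for $\tau$.} Take $a=k-2-\eta$ if $k\ge3$, and $a=0$ if $k=2$. Let
\[
F(d)=\min(1,|d|^{-a})\,\chi(|d|/R_-),
\]
where $\chi$ is a smooth cutoff that is one on $[0,1/2]$ and zero on $[1,\infty)$. Advance by a block if $R_0\le|d|\le2R_-$, and by a single step if $|d|>2R_-$. There are three cases.
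\begin{itemize}
\item If $R_0\le|d|<R_-/2$, the expected change of $F$ is at most zero. For $k\ge3$ this follows from eq.~\ref{power}, because $\varrho R_-^2\to0$. For $k=2$, $F$ is at its maximum.
\item If $R_-/2\le|d|\le2R_-$, the expected change is at most $CR_-^{-a-2}T$, by eq.~\ref{block}.
\item If $|d|>2R_-$, then $F$ is zero before and after the step, by eq.~\ref{regular}.
\end{itemize}
Let $t\ge\sigma^{-7/8}$, so that no block is longer than $t$. Stop after the first advance that ends with $|d|<R_0$ or at a time $\ge t$. For the states in (c), $F(d_0)=0$. So the mean of $F$ at the stop is at most $CtR_-^{-a-2}$. If $d_t=0$, then $F\ge R_0^{-a}$ at the stop, since zero is absorbing. Hence, for large $B$,
\begin{equation}\label{lower}
\Prob(\tau\le t)\le t\,\sigma^{k/2-3k\eta}\le t\,\sigma^{k/2-\epsilon/2}\qquad(t\ge\sigma^{-7/8}).
\end{equation}
Here the convention of Step 1 costs a negligible probability for $t\le H$, and for $t>H$ the bound is trivial. This proves the lower bound in (c).

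\head{Step 4: Upper bound for $\tau$.} First suppose $0<|d|<R_0$. With positive probability, the rounding chain rounds every entry of $Wd$ toward zero. By {\sf W1}, $Wd\notin\Z^k$, so this strictly decreases the integer $|d|^2$. Only finitely many sites are involved. By Step 1, $d$ therefore reaches zero within $R_0^2$ steps with probability at least $c$.

From now on let $a=k-2+\eta$ and $F(d)=\min(1,|d|^{-a})$. By eq.~\ref{power}, a block that starts with $R_0\le|d|\le2R_+$ increases the mean of $F$ by at least $cR_+^{-k-\eta}T$. As $F\le1$, the mean time until a block ends outside this range is at most $CR_+^{k+\eta}$.

So from any stopping time, with conditional probability at least $c$, the difference reaches zero or exceeds $2R_+$ within $CR_+^{k+\eta}$ steps. Make $\lceil\sigma^{-\eta}\rceil$ such attempts, starting at $t_1$. Lemma 4(iii) rules out the second alternative. Thus, overwhelmingly,
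\[
\tau\le t_1+C\Theta,\qquad\Theta=R_+^{k+\eta}\sigma^{-\eta}\le\sigma^{-k/2-5k\eta}.
\]
This and Lemma 4(iii) hold for all pairs of grid states simultaneously. This proves (b) and completes (c).

\head{Step 5: Lower bound for $N_t$.} The ball $|x|\le\sigma^{1/2}$ contains $M\ge c(\sigma/\delta)^k\ge\sigma^{-k/2}$ grid states at mutual distance at least $\delta\sigma^{-1/2}$. Let $Q$ be the fraction of their $M^2$ ordered pairs that coincide at time $t$. By eq.~\ref{lower}, $\E Q\le1/M+t\sigma^{k/2-\epsilon/2}$. The Cauchy--Schwarz inequality gives $N_t\ge1/Q$. Markov's inequality now gives the lower bound in (d).

\head{Step 6: Upper bound for $N_t$.} We first show that for $1\le r\le R_-/2$:
\begin{equation}\label{local}
\text{from $|d|\le r$, zero is reached within $r^2\sigma^{-\eta}$ steps with probability at least $cr^{-a}$.}
\end{equation}
The case $|d|<R_0$ was treated in Step 4. Otherwise, run blocks until one ends with $|d|<R_0$ or $|d|>2r$. By eq.~\ref{meanZ}, each block increases the mean of $\min(|d|^2,16r^2)$ by at least $cT$. So the mean remaining duration is at most $Cr^2$ at the start of every block. Iterating Markov's inequality shows that the duration is overwhelmingly below $r^2\sigma^{-\eta}/2$.

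Along these blocks $F$ is a submartingale. The exit with $|d|<R_0$ therefore has probability at least $r^{-a}-(2r)^{-a}$. The first paragraph of Step 4 completes the proof of (\ref{local}).

Put $n_0=\sigma^{-k/2-\epsilon}/t\ge\sigma^{-8k\eta}$, and let $n=2^jn_0$ with $j\ge0$. Suppose that at some time there are at least $n$ distinct states, and that they fit in a cube of side $4R_+\delta$. Cut the cube into $\lfloor(n/2)^{1/k}\rfloor^k$ equal cubes and pair the states within each. This gives at least $n/4$ disjoint pairs with
\[
|d|\le r:=CR_+n^{-1/k}\le R_-/2 .
\]
By (\ref{local}), on average at least $cnr^{-a}$ of these pairs merge during the next period of $\lceil r^2\sigma^{-\eta}\rceil$ steps.

Start at the first time $\ge t_1$ at which fewer than $2n$ states are left. Repeat such periods as long as the supposition holds and the time is at most $t$. Every merged pair removes a state, so at most $2n$ pairs merge in total. The convention of Step 1 changes the mean of this total by $o(1)$. Hence the mean number of periods is at most $Cr^a$, and their mean total length is at most
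\[
Cr^{a+2}\sigma^{-\eta}\le C\Theta/n .
\]
Summed over $j$, this is at most $C\Theta/n_0$. By Lemma 4(iii), the states overwhelmingly fit in the required cube throughout $[t_1,t]$. In that case, $N_t\ge n_0$ forces the periods to cover $[t_1,t)$. Since $t\ge2t_1$,
\[
\Prob(N_t\ge n_0)\le\frac{C\Theta}{n_0t}+o(1)\le C\sigma^{3k\eta}+o(1)\longrightarrow0 .
\]
This proves (d). QED.

\section{Summary, Discussion and Outlook}

In exact arithmetic, the number of neurons does not affect the exponent of the forgetting time of a generic critical rotation network under weak random input. In finite precision it does. Contraction first confines all trajectories to a cloud of at most $\sigma^{-k/2+o(1)}$ grid points. They then merge by chance encounters, and their number decreases as $1/t$, up to a factor $\sigma^{o(1)}$. This is a second kind of power law forgetting at the critical point. It occurs under unpredictable input, and it is caused by rounding. To read this memory one needs to know the subsequent input, so the theorem does not promise a gain for a linear readout.

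The result does not contradict the experiment in \cite{mayer}, which uses one neuron, strong binary input and a different transfer function. It shows that the word length does not provide a comparable bound for critical networks in general.

The theorem concerns fixed-point states with one rounding per neuron and step, real weights, and inputs with a density. It determines exponents for fixed $k$, and gives no constants for a particular word length. Floating-point arithmetic, binary input, and connectivities that preserve a lattice are not treated. The last case is of practical interest, because it includes the cyclic permutation reservoirs.

\appendix
\bigskip\noindent{\Large Appendix}

\section{Generic connectivity and dithering}\label{appA}

\head{Proof of Lemma 1:} An analytic function on the connected group $SO(k)$ vanishes either identically or on a null set. For {\sf W1}, fix the $m_j$ and choose a plane onto which one of them has a nonzero projection. Let $W$ rotate this plane by an angle $\alpha$ and fix its complement. The projection of $\sum W^jm_j$ is then a nonzero polynomial in $e^{i\alpha}$. So each of the countably many relations holds only on a null set. The same principle gives {\sf W3}: the entries of $W$ are not constant, and a signed cyclic shift has the spanning property.

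The rotation angles have a joint density, so {\sf W2} follows from the Borel--Cantelli lemma. For even $k$, {\sf W2} makes $\ker(W-I)$ trivial, and {\sf W4} is clear. For odd $k$ this kernel is a uniformly distributed line. It passes within $|h|^{-3/5}$ of $h$ with probability $O(|h|^{-8(k-1)/5})$. For $k\ge3$ this is summable over $\Z^k\setminus\{0\}$, which gives {\sf W4}.

By {\sf W2}, the closure of $\{W^j:j\ge1\}$ is a connected torus. For unit vectors $x,d$, the analytic functions $O\mapsto(Ox)_1$ and $O\mapsto(Od)_1$ on this torus are not identically zero, by {\sf W3}. So their product is nonzero at some $W^j$. Compactness of the set of pairs $(x,d)$ gives eq.~\ref{obs}. QED.

\head{Proof of Lemma 2:} Given the past, $a=Wx_{t-1}$ is fixed and $|a|\le\sqrt k$.

For {\sf I2}, the entries of $\tanh(z_t)/\delta$ are independent. Each has a density of total variation $O(\delta/\sigma)$. Its density modulo one is therefore $1+O(\delta/\sigma)=1+O(\sigma)$.

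For {\sf I1} and $m\in\R^k\setminus\{0\}$, consider
\[
f(s)=\sum_im_i\tanh(a_i+w^{in}_is).
\]
Among the terms with $m_i\ne0$, the one with the largest $|w_i^{in}|$ has poles closer to the real axis than all the others. So $f$ is not a polynomial, and some derivative of order at least two is nonzero at $0$. Compactness in $(a,m/|m|)$ gives $N$, $c$ and $s_0$ with the following property. For all $a$ and $m$, there is a $j$ with $2\le j\le N$ and $|f^{(j)}|\ge c|m|$ on $[-s_0,s_0]$.

Van der Corput's lemma \cite{stein} states that $|\int e^{i\psi}|\le C_j\lambda^{-1/j}$ on any interval on which $|\psi^{(j)}|\ge\lambda$, for $j\ge2$. Apply it to $\psi(u)=2\pi f(\sigma u)/\delta$. If $\nu\ge3N$, the law $\mu$ of $U_t$ satisfies
\[
|\hat\mu(m)|\le C\delta^{1/N}/\sigma\le C\sigma^2\qquad(m\in\Z^k\setminus\{0\}).
\]
The Erd\H{o}s--Tur\'an--Koksma inequality \cite{dt} bounds the error on any box by
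\[
C\Bigl(\frac1M+\sum_{0<\max_i|m_i|\le M}\frac{|\hat\mu(m)|}{\prod_i\max(1,|m_i|)}\Bigr).
\]
For $M=\lceil1/\sigma\rceil$ this is $O(\sigma)$. QED.

\section{Sites with little rounding noise}\label{appB}

Let $p=30k$ and $b=2^{-p-2}$. The \emph{cost} of a path $h_0,\dots,h_\ell\in\Z^k$ is $\sum_{j=1}^\ell|h_j-Wh_{j-1}|$. The \emph{depth} of a site is the supremum of the lengths $\ell$ of the paths that start there and have cost at most $b$.

\head{Lemma 5.} {\em Let $\ell\ge1$.
\begin{itemize}
\item[(i)] Distinct sites of depth at least $\ell$ are at distance at least $c\ell^{3/2}$. Since $0$ has infinite depth, a site $d\ne0$ has depth at most $C|d|^{2/3}$.
\item[(ii)] From a site of depth less than $\ell$, the rounding chain follows any given path of length $\ell$ with probability at most $e^{-b}$.
\item[(iii)] For such a site there is a time $1\le j\le\ell+1$ with the following property. For every $i$, there are two sites that differ by $e_i$ and that both have probability at least $c_\ell>0$ at time $j$.
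\end{itemize}}

\head{Proof:} (i) Subtracting the two paths gives a path $h_j$ of length $\ell$ and cost at most $2b$, with $r=|h_0|\ge1$. We show that $\ell\le Cr^{2/3}$.

Dirichlet's approximation theorem, applied to the rotation angles, gives an integer $1\le q\le Cr^{k/(2p)}$ for which $W^q-I$ has operator norm at most $(4r)^{-1/p}$. Put $N=\lfloor\ell/q\rfloor$ and $a_j=h_{qj}$ for $0\le j\le N$. We may assume $N>p$, since otherwise $\ell\le Cq$.

Let $\Delta$ be the forward difference. Since $|a_j-W^{qj}h_0|\le2b$,
\[
|\Delta^pa_j|\le\tfrac14+2^{p+1}b<1 .
\]
These are integer vectors, so they vanish. Let $m<p$ be maximal such that $\Delta^ma$ is not identically zero. Then $\Delta^ma_j$ is a constant integer vector $h\ne0$, and $|h|\le Cr$. For $0\le j<N-m$ we have $h-W^qh=\Delta^m(a_{j+1}-W^qa_j)$. Summing the norms gives
\[
(N-p)\,|h-W^qh|\le2^m\sum_j|a_{j+1}-W^qa_j|\le2^{m+1}b\le1 .
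\]
By {\sf W2} and {\sf W4}, $|h-W^qh|\ge cq^{-2}r^{-3/5}$. Hence
\[
\ell<q(N+1)\le Cq^3r^{3/5}\le Cr^{1/20+3/5}\le Cr^{2/3}.
\]

(ii) By eq.~\ref{kernel}, the probability of a path is at most $e^{-\text{cost}}$.

(iii) Follow the path $h_j$ that always rounds to a nearest integer vector. Each of its steps has probability at least $2^{-k}$. Its cost up to time $\ell$ exceeds $b$. So for some $j\le\ell$, some entry $l$ of $Wh_{j-1}$ is at distance at least $b/(\ell\sqrt k)$ from $\Z$. Thus two sites that differ by $e_l$ both have probability at least $c_\ell$ at time $j$.

For each $i$, one of these two sites, say $g$, has $\dist((Wg)_i,\Z)\ge\dist(W_{il},\Z)/2$. This is positive by {\sf W3}. Rounding entry $i$ of $Wg$ in the two possible ways, and the other entries to nearest integers, gives the required pair at time $j+1$. QED.

\section{Covariance of the rounding chain}\label{appC}

This appendix proves Proposition 3. The covariance averages correctly from most sites. We then show that the chain spends little time at the remaining sites, treating small and large depth separately. Matrix norms are Frobenius norms.

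\subsection{Most sites}

The equidistribution argument here is of the kind used in \cite{vladimirov}. Put $g(d)=\diag v(Wd)-I/6$. For the rounding chain started at $d$, define
\[
G_M(d)=\Bigl\|\frac1M\sum_{j<M}W^{-j}\,\E g(d_j)\,W^j\Bigr\|\le C .
\]
Let $\omega_j=W^jd$ and $s_j=d_j-\omega_j$. With independent uniform $U_j$,
\[
s_0=0,\qquad s_j=\lfloor\omega_j+Ws_{j-1}+U_j\rfloor-\omega_j,\qquad g(d_j)=\diag v(\omega_{j+1}+Ws_j)-I/6 .
\]
These formulas make sense for arbitrary $\omega_j\in\R^k/\Z^k$. They express $\E g(d_j)$ as a function of $\omega_1,\dots,\omega_{j+1}$. This function is continuous by dominated convergence, because almost surely no argument of a floor is an integer. Its integral over $\omega_{j+1}$ is zero. So the terms in $G_M$ are orthogonal on the torus $(\R^k/\Z^k)^M$, and the integral of $G_M^2$ is at most $C/M$.

By {\sf W1}, every nontrivial character of this torus gives a nontrivial character of $d\in\Z^k$. The averages of the latter over large cubes tend to zero, uniformly in the position of the cube. Approximating $G_M^2$ by trigonometric polynomials and using Markov's inequality, we obtain:
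\begin{equation}\label{density}
\text{for $\rho\ge\rho_0(M)$, every ball of radius $\rho$ has at most $CM^{-1/2}\rho^k$ sites with $G_M>M^{-1/4}$.}
\end{equation}

\subsection{Sites of small depth}

The next lemma adapts the discrete Aleksandrov maximum principle, which is a standard tool for balanced random walks \cite{lawler,kt,dgr}.

\head{Lemma 6.} {\em Let $A$ consist of sites of depth less than $\ell$. Let $\rho\ge(\ell+1)\sqrt k$, and suppose that every ball of radius $\rho$ contains at most $\alpha\rho^k$ sites of $A$. Start the rounding chain anywhere, and kill it when $|Y_t|>\rho$. Then its mean number $V$ of visits to $A$ at times $t<n$ satisfies $V^{k+1}\le C_\ell\,\alpha n\rho^{2k}$.}

\head{Proof:} The martingale $Y_t$ takes values in $\Lambda_t=W^{-t}\Z^k-d_0$. Let $V_t(y)$ be the mean number of such visits from time $t$ on, when the chain is started with $Y_t=y$. Then $V_0(0)=V$, and $V_t(y)=0$ if $t\ge n$ or $|y|>\rho$. Assume $V>0$, and consider the affine functions
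\[
f(y)=h+\langle w,y\rangle,\qquad V/2<h<V,\quad|w|<V/(4\rho).
\]
They are positive for $|y|\le2\rho$. Their parameters $(h,w)$ fill a volume $cV^{k+1}\rho^{-k}$.

For each $f$, take the last time $t$ at which $V_t(y)>f(y)$ for some $y\in\Lambda_t$ with $|y|\le\rho$. This time exists because $V_0(0)>f(0)$, and it is less than $n$. Start the chain at $(t,y)$, without killing. For $1\le j\le\ell+1$ we have $|Y_{t+j}|\le2\rho$, and therefore
\[
(f-V_{t+j})(Y_{t+j})\ge0,\qquad\E f(Y_{t+j})=f(y).
\]
The site $W^t(d_0+y)$ must lie in $A$. Otherwise $V_t(y)=\E V_{t+1}(Y_{t+1})\le f(y)$. So at most $\alpha n\rho^k$ pairs $(t,y)$ can occur.

Next, $f(y)<V_t(y)\le j+\E V_{t+j}(Y_{t+j})$. So the nonnegative variable $(f-V_{t+j})(Y_{t+j})$ has mean at most $j$. Take $j$ from Lemma 5(iii). Then $0\le f-V_{t+j}\le(\ell+1)/c_\ell$ at all the sites named there. For fixed $(t,y)$, this confines each $\langle w,W^{-t-j}e_i\rangle$ to an interval of length $C_\ell$. Given $w$, it also confines $h$ to such an interval. Each pair $(t,y)$ thus accounts for a parameter volume of at most $C_\ell$. Comparing volumes proves the lemma. QED.

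\medskip
Apply the lemma to the set $A$ of sites with depth less than $\ell_0$ and $G_M>M^{-1/4}$. Take $\rho=K\sqrt n$, with $n$ so large that (\ref{density}) and Lemma 6 apply. By Doob's inequality, the chain is killed before time $n$ with probability at most $C/K^2$. Over $n$ steps, a $\beta$-chain is within total variation distance $n\beta$ of the rounding chain. Cutting $[0,T)$ into intervals of length $n$, we get, for fixed $\ell_0,K,M$ and $R\to\infty$,
\begin{equation}\label{shallow}
\frac1T\sum_{t<T}\Prob(d_t\in A)\le C_{\ell_0}\bigl(K^{2k}M^{-1/2}\bigr)^{1/(k+1)}+\frac C{K^2}+o(1).
\end{equation}

\subsection{Sites of large depth}

Let $1\le\ell\le CR^{2/3}$ and $n=\lceil\ell^{5/2}\rceil$. For large $R$ we have $n\le T$, and $\beta\ell=o(1)$. Condition the $\beta$-chain on its history up to a time $s$.

For $0\le j<n$, consider the ball of radius $c\ell^{3/2}$ about $W^jd_s$. By Lemma 5(i), for small $c$ it contains at most one site with depth in $[\ell,2\ell)$. Let $p_j$ be the probability that $d_{s+j}$ is this site, with $p_j=0$ if there is none. By the second moment bound in eq.~\ref{displ}, which holds from any starting time, $d_{s+j}$ lies outside the ball with probability at most $Cn/\ell^3\le C\ell^{-1/2}$.

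Take two conditionally independent continuations $X_j$, $X_j'$ of the chain. By Jensen's inequality,
\[
S_j=|X_j-X_j'|+C\beta j
\]
is a nonnegative submartingale for a suitable $C$. It satisfies $\E S_{n+2\ell}\le C\sqrt n$.

With probability $p_j^2$, both continuations are at the distinguished site at time $j$. By Lemma 5(ii), they then separate within $2\ell$ steps with probability at least $1-e^{-b}-2\ell\beta\ge c$. When they separate, their distance is at least one. Optional stopping gives $\E(S_{j+2\ell}-S_j)\ge cp_j^2$. Summing over $j<n$ and using the Cauchy--Schwarz inequality,
\[
\sum_{j<n}p_j^2\le C\ell\sqrt n,\qquad\frac1n\sum_{j<n}p_j\le C\ell^{-1/8}.
\]
Cover $[0,T)$ by at most $2T/n$ intervals of length $n$, and sum over $\ell=\ell_0,2\ell_0,4\ell_0,\dots$. By Lemma 5(i) and eq.~\ref{displ}, depths above $CR^{2/3}$ occur before time $T$ with probability $o(1)$. Thus
\begin{equation}\label{deep}
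\frac1T\sum_{t<T}\Prob(d_t\text{ has depth at least }\ell_0)\le C\ell_0^{-1/8}+o(1).
\end{equation}

\subsection{Conclusion}

For a $\beta$-chain, $\E_t[\xi_{t+1}\xi_{t+1}^\top]=I/6+g(d_t)+O(\beta)$. Replace each term of the time average by the average of $M$ consecutive terms, and compare these $M$ steps with the rounding chain. This gives
\[
\Bigl\|\frac1T\sum_{t=1}^TW^{-t}\E[\xi_t\xi_t^\top]W^t-\frac I6\Bigr\|\le\frac1T\sum_{t<T}\E G_M(d_t)+C\Bigl(\frac MT+M\beta\Bigr).
\]
By eqs.~\ref{shallow} and \ref{deep}, the upper limit of the right side as $R\to\infty$ is at most
\[
M^{-1/4}+C\ell_0^{-1/8}+\frac C{K^2}+C_{\ell_0}\bigl(K^{2k}M^{-1/2}\bigr)^{1/(k+1)},
\]
uniformly over the chains. Choosing first $\ell_0$ and $K$, and then $M$, makes this arbitrarily small. This proves Proposition 3. QED.

\end{document}
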